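# The exact power envelope for two sample covariance tests in ultra-high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best asymptotic power of rotation invariant tests for the equality of two covariance matrices, at every individual alternative in the ultra-high dimensional regime. We assume that the data are centered, that both sample sizes diverge at arbitrary relative rates, and that $\operatorname{tr}\Sigma_g^2/\|\Sigma_g\|^2\gtrsim (n_1+n_2)^{1+\delta}$ for $g=1,2$ and some $\delta>0$. For Gaussian data the optimal power is $\Phi(\sqrt{\mathcal I}-z_{1-\alpha})+o(1)$, with $\mathcal I$ explicit. The Frobenius distance supplies only one term of $\mathcal I$. The others form a hierarchy of mixed traces, which the larger sample helps to detect. We construct a single test, depending only on $\delta$, that is consistent at every Gaussian alternative at which some invariant test is consistent. Its asymptotic level and its consistency extend to independent components with eight moments and nondegenerate squares. In strongly unbalanced designs it detects alternatives against which the Frobenius test, and every test comparing the two sample spectra, has trivial power.

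## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be independent centered samples in $\mathbb R^p$, with sizes $n_1,n_2$ and covariance matrices $\Sigma_1,\Sigma_2$. We consider
$$\mathbf H_0:\ \Sigma_1=\Sigma_2. \tag{1.1}$$
Ding, Hu and Wang [9] studied (1.1) for spectra bounded away from $0$ and $\infty$, in the regime
$$p\asymp n_1^{\alpha_1}\asymp n_2^{\alpha_2},\qquad \alpha_1,\alpha_2>1. \tag{1.2}$$
They sought a test that is powerful against weak alternatives without balanced samples, structured covariance matrices or a parametric model. This raises the question of exactly which alternatives such a test can detect, and with what power.

A test that presumes no structure should not favor a coordinate system. We call a test *invariant* if it is unchanged when one orthogonal matrix is applied to all observations. For Gaussian data we study the *power envelope*
$$\beta^*(\Sigma_1,\Sigma_2)=\sup_\varphi\ \inf_{O\in \mathrm O(p)}\mathbb E_{O\Sigma_1O^\top,\,O\Sigma_2O^\top}\,\varphi. \tag{1.3}$$
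The supremum is over all tests of level $\alpha\in(0,1)$ for (1.1), including tests tailored to the pair $(\Sigma_1,\Sigma_2)$. Averaging over $O$ shows that $\beta^*$ is also the best power of an invariant test.

### 1.1 Some related results

Li and Chen [16] test (1.1) with an unbiased estimate of $\|\Sigma_1-\Sigma_2\|_F^2$, and [14] combines this estimate with leading eigenvalues. The test of [6] uses the largest entrywise difference and is not invariant. The test of [9] compares local eigenvalue statistics of subsamples of equal size. These papers analyze particular procedures.

Optimality theory has mostly concerned a worst case, a prior or a spiked model. Cai and Ma [7] found the minimax Frobenius rate for testing $\Sigma=I$. Hansen, Ploberger and Tong [10] showed that a Frobenius test is optimal for that problem against a Gaussian mixture of dense alternatives, when $p\asymp n$. Envelopes against finite rank alternatives in proportional dimension are given in [12, 21], and maximin results for two sample mean tests in [23]. To our knowledge, (1.3) has not been determined for a general pair of covariance matrices.

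Several of our ingredients have precedents. Cycles in a Gram matrix were used to estimate $\operatorname{tr}\Sigma^k$ in [13, 17], and signed cycles describe likelihood ratios in spiked models [3]. Total variation comparisons between Wishart and Gaussian matrices appear in [4, 5, 11]. Chételat and Wells [8] found an infinite sequence of phase transitions for the isotropic Wishart density. Yang [24] proves sketching lower bounds by controlling Fisher information along a path through repeated integration by parts. We also work along a path, but we must identify the score and not only bound it.

### 1.2 An overview of our results

Put
$$N=n_1+n_2,\quad m=\frac{n_1n_2}{N},\quad \Sigma=\frac{n_1\Sigma_1+n_2\Sigma_2}{N},\quad \Delta=\Sigma_1-\Sigma_2,\quad \tau=\operatorname{tr}\Sigma^2,$$
and define
$$\theta_0=\frac{m\|\Delta\|_F^2}{2\tau},\qquad \theta_k=\Big(\frac{mN^{k-1}}{2\tau^k}\Big)^{1/2}\operatorname{tr}(\Delta\Sigma^{k-1})\quad(k\ge1),\qquad \mathcal I=\sum_{k\ge0}\theta_k^2. \tag{1.4}$$
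Our main result, Theorem 3.3, is that for Gaussian data
$$\beta^*(\Sigma_1,\Sigma_2)=\Phi\big(\sqrt{\mathcal I}-z_{1-\alpha}\big)+o(1). \tag{1.5}$$
It requires $\min(n_1,n_2)\to\infty$ and $\operatorname{tr}\Sigma_g^2/\|\Sigma_g\|^2\gtrsim N^{1+\delta}$. These conditions include the regime of [9]. The two matrices need not commute or be invertible.

Under the same conditions, (1.5) has three further features.

1. Only $\theta_0,\dots,\theta_K$ matter, where $K=2+\lfloor1/\delta\rfloor$. For bounded spectra, a new term appears each time $p$ falls below one of $N^2,N^{3/2},N^{4/3},\dots$.
2. One test is consistent whenever $\mathcal I\to\infty$, and its guarantees extend to non-Gaussian data with independent components.
3. The larger sample matters. For matrices with the same eigenvalues, the detection boundary is $\|\Delta\|_F^2/\tau\asymp(n_1n_2)^{-1/2}$. The Frobenius test needs $\|\Delta\|_F^2/\tau\gg1/\min(n_1,n_2)$ to be consistent.

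The main difficulty is to bound all invariant tests. The likelihood ratio of the full data is typically degenerate at the detection boundary, and the pooled Gram matrix has no tractable density. We differentiate its characteristic function along a path from the null to the alternative. We then use Malliavin integration by parts, with dimension-free bounds, to turn each resulting differential operator into a cycle statistic.

### 1.3 Organization of the paper

Section 2 defines the test, and Section 3 states the theory. Section 4 compares the envelope with existing procedures. Section 5 discusses the restrictions. The main proofs are in Appendix A.

## 2 Methodology

### 2.1 Construction of test statistics

List the observations as $\mathbf z_1,\dots,\mathbf z_N$, with $\mathcal X$ first. Let $Z=(\mathbf z_1,\dots,\mathbf z_N)$ and $G=Z^\top Z$. Invariant tests are exactly the functions of $G$.

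Set $c_i=n_2/N$ on $\mathcal X$ and $c_i=-n_1/N$ on $\mathcal Y$. For $i\ne j$, set $b_{ij}=1/(n_g(n_g-1))$ if both indices belong to sample $g$, and $b_{ij}=-1/(n_1n_2)$ otherwise. Put $b_{ii}=0$. Define
$$U_0=\sum_{i\neq j}b_{ij}G_{ij}^2,\qquad U_k=\sum_{i_1,\dots,i_k\ \text{distinct}}c_{i_1}G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ki_1}\quad(k\ge1).$$
Here $U_0$ is the statistic of [16] for centered data. For $k\ge2$, $U_k$ sums over cycles that run through both samples. We normalize by
$$\xi_0=\frac{mU_0}{2\tau},\qquad \xi_k=\frac{U_k}{(2mN^{k-1}\tau^k)^{1/2}}. \tag{2.1}$$

### 2.2 Test procedure

**Algorithm 2.1.** The inputs are the data, $\alpha$ and $K=2+\lfloor1/\delta\rfloor$.

*Step one.* Compute $\hat\tau=\sum_{i\ne j}G_{ij}^2/(N(N-1))$. Compute the sample variance $s_g^2$ of the values $G_{ii}$ in sample $g$.

*Step two.* For $k\neq1$, obtain $\hat\xi_k$ from (2.1) by replacing $\tau$ with $\hat\tau$. Set $\hat\xi_1=U_1/\big(m\sqrt{s_1^2/n_1+s_2^2/n_2}\big)$.

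*Output.* Reject $\mathbf H_0$ if
$$\mathbb T=(\hat\xi_0)_+^2+\sum_{k=1}^K\hat\xi_k^2$$
exceeds the $(1-\alpha)$ quantile of the equal mixture of $\chi^2_K$ and $\chi^2_{K+1}$.

**Remark 2.1.** In the regime (1.2) one takes $\delta=\min(\alpha_1,\alpha_2)-1$, or any smaller positive number. If $G^\circ$ denotes $G$ with its diagonal set to zero, then $U_k=\sum_ic_i[(G^\circ)^k]_{ii}$ for $k=2,3$.

## 3 Theoretical guarantees

Limits are taken along arbitrary sequences of problems satisfying the assumption below, so the error terms are uniform. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector, array or tensor.

### 3.1 Assumptions and the signal

**Assumption 3.1.** There are constants $\delta,\kappa>0$ such that the following hold.

1. $\min(n_1,n_2)\to\infty$.
2. $\operatorname{tr}\Sigma_g^2\ge\kappa N^{1+\delta}\|\Sigma_g\|^2>0$ for $g=1,2$.
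3. The two samples are independent. Sample $g$ consists of i.i.d. copies of $\Sigma_g^{1/2}\mathbf w$, where $\mathbf w$ has independent coordinates with
$$\mathbb Ew_s=0,\qquad \mathbb Ew_s^2=1,\qquad \mathbb Ew_s^4\ge1+\kappa,\qquad \mathbb Ew_s^8\le\kappa^{-1}.$$
The law of $\mathbf w$ may differ between the samples.

The lower bound on the fourth moment is used only to studentize $U_1$. We write $\theta=(\theta_0,\dots,\theta_K)$ and $\xi=(\xi_0,\dots,\xi_K)$.

**Lemma 3.1.** *Under Assumption 3.1, $\mathcal I=|\theta|^2+o(\theta_0)$.*

*Proof.* Since $\operatorname{tr}\Sigma_1\Sigma_2\ge0$, we have $\tau\ge\sum_g(n_g/N)^2\operatorname{tr}\Sigma_g^2\ge\frac\kappa2N^{1+\delta}\|\Sigma\|^2$. For $k\ge2$, the Cauchy–Schwarz inequality gives
$$\theta_k^2\le\theta_0\frac{N^{k-1}\operatorname{tr}\Sigma^{2k-2}}{\tau^{k-1}}\le\theta_0N\big(2\kappa^{-1}N^{-\delta}\big)^{k-2}.$$
Sum over $k>K$ and use $(K-1)\delta>1$. ∎

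### 3.2 Asymptotic distributions of the statistics

**Theorem 3.1.** *Suppose Assumption 3.1 holds.*

*(i) If $\mathcal I=O(1)$, then*
$$(\hat\xi_0,\dots,\hat\xi_K)-(\theta_0,\omega\theta_1,\theta_2,\dots,\theta_K)\Rightarrow\mathcal N(0,I_{K+1}).$$
*Here $\omega=(2m\tau/\operatorname{Var}U_1)^{1/2}\asymp1$, and $\omega\to1$ for Gaussian data. In particular, Algorithm 2.1 has asymptotic level $\alpha$.*

*(ii) If $\mathcal I\to\infty$, then $\mathbb T\to\infty$ in probability.*

For Gaussian data, let $\mathbb P_1$ be the law of $G$ under $(\Sigma_1,\Sigma_2)$, and let $\mathbb P_0$ be its law under the null $(\Sigma,\Sigma)$. The next theorem shows that $\xi$ carries all the information in $G$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds, the data are Gaussian and $\mathcal I=O(1)$. Then under $\mathbb P_0$,*
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\langle\theta,\xi\rangle-\frac12|\theta|^2+o_{\mathbb P}(1),\qquad \xi\Rightarrow\mathcal N(0,I_{K+1}).$$

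### 3.3 Power analysis

**Theorem 3.3.** *Suppose Assumption 3.1 holds and the data are Gaussian. Then (1.5) holds. More precisely:*

*(i) Let $\varphi$ be any test whose rejection probability under $(O\Sigma O^\top,O\Sigma O^\top)$ is at most $\alpha+o(1)$, uniformly in $O$. Its power under $(O\Sigma_1O^\top,O\Sigma_2O^\top)$, averaged over Haar distributed $O$, is at most $\Phi(\sqrt{\mathcal I}-z_{1-\alpha})+o(1)$.*

*(ii) This power is attained by an invariant test, depending on $(\Sigma_1,\Sigma_2)$, that has finite sample level $\alpha$ whenever the pooled data are exchangeable.*

Algorithm 2.1 does not know the direction of $\theta$, so it does not attain (1.5) itself. It does have the optimal detection boundary at every alternative.

**Corollary 3.1.** *Under the assumptions of Theorem 3.3, the following are equivalent:*

*(a) some invariant test of asymptotic level $\alpha$ has power tending to one;*

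*(b) $\mathcal I\to\infty$;*

*(c) Algorithm 2.1 has power tending to one.*

*Likewise, some such test has $\liminf$ power above $\alpha$ if and only if Algorithm 2.1 does, and this happens if and only if $\liminf\mathcal I>0$.*

*Proof.* Combine Theorems 3.1 and 3.3 along subsequences. For the last claim, let $\zeta$ be standard normal in $\mathbb R^{K+1}$. The upper tail probabilities of $(\zeta_0+h_0)_+^2+\sum_{k\ge1}(\zeta_k+h_k)^2$ increase strictly with $h_0$ and with $\sum_{k\ge1}h_k^2$. ∎

## 4 Examples and comparisons

In this section the data are Gaussian and Assumption 3.1 holds. By Theorem 3.1 and its proof, the Frobenius test based on $\hat\xi_0$ has power $\Phi(\theta_0-z_{1-\alpha})+o(1)$.

We first show that no term of the hierarchy can be dropped.

**Corollary 4.1.** *Let $p\asymp N^{1+\delta}$ with $1/\delta\notin\mathbb N$. For every $h\in[0,\infty)\times\mathbb R^K$ there are pairs $(\Sigma_1,\Sigma_2)$ with spectra in $[1/2,3]$ for which $\theta\to h$.*

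*Proof.* Take $\Sigma=\operatorname{diag}(1+s/p)_{s\le p}$. Its normalized Hankel matrix of moments converges to a positive definite matrix. Hence there are polynomials $Q_k$ of degree less than $K$, with bounded coefficients, such that $p^{-1}\operatorname{tr}(Q_k(\Sigma)\Sigma^{j-1})=\mathbf 1_{j=k}$ for $1\le j,k\le K$. Let $A$ be the adjacency matrix of the path on $p$ vertices, and put
$$\Delta=\Big(\frac{2\tau h_0}{m}\Big)^{1/2}\frac{A}{\|A\|_F}+\sum_{k=1}^Kh_k\Big(\frac{2\tau^k}{mN^{k-1}}\Big)^{1/2}\frac{Q_k(\Sigma)}p.$$
Then $\theta_k=h_k$ for $1\le k\le K$. Also $\theta_0=h_0+O(N^{\delta(K-2)-1})\to h_0$ and $\|\Delta\|\to0$. ∎

Next we consider a change of eigenvectors alone.

**Corollary 4.2.** *If $\Sigma_1$ and $\Sigma_2$ have the same eigenvalues, then*
$$\beta^*=\Phi\bigg(\theta_0\sqrt{\frac{n_1^2+n_2^2}{2n_1n_2}}-z_{1-\alpha}\bigg)+o(1).$$

*Proof.* Scale so that $\|\Sigma_g\|=1$. Then $\tau\ge\frac\kappa2N^{1+\delta}$, and clearly $\theta_1=0$. From $\operatorname{tr}\Delta(\Sigma_1+\Sigma_2)=0$ we get $\operatorname{tr}\Delta\Sigma=(n_1-n_2)\|\Delta\|_F^2/(2N)$. Thus $\theta_2=\theta_0(n_1-n_2)/\sqrt{2n_1n_2}$.

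For $3\le k\le K$, expanding $\operatorname{tr}\Sigma_1^k=\operatorname{tr}\Sigma_2^k$ around $\Sigma$ gives $\operatorname{tr}\Delta\Sigma^{k-1}=O(\|\Delta\|_F^2)$. Hence
$$\theta_k^2\le C\theta_0^2\,\frac Nm\Big(\frac N\tau\Big)^{k-2}=o(\theta_0^2+\theta_2^2).$$
Apply Lemma 3.1 and Theorem 3.3. ∎

At such alternatives with $\theta_0\asymp1$, the Frobenius test is therefore optimal if and only if $n_1/n_2\to1$. For $n_1/n_2=10$, $\theta_0=1$ and $\alpha=0.05$, its limiting power is $0.26$, while the envelope is $0.73$.

Call a test *separate* if it depends on the data only through the two within-sample Gram matrices. This includes the whole procedure of [9], with its repeated splitting. A separate test has power equal to its size in Corollary 4.2. It can also miss detectable differences between the spectra.

**Corollary 4.3.** *Let $n_2\le n_1$. Suppose $\theta_0\to0$ and $(n_2/N)^{(k-1)/2}\theta_k\to0$ for $1\le k\le K$. Then the rejection probabilities of any separate test under $(\Sigma_1,\Sigma_2)$ and under $(\Sigma_1,\Sigma_1)$ differ by $o(1)$.*

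The proof is in Section A.5. For an example, let $n_2/n_1\to0$, let $p$ be even, and take
$$\Sigma_1=\operatorname{diag}(I_{p/2},3I_{p/2}),\qquad \Sigma_2=\Sigma_1+x\operatorname{diag}(-I_{p/2},I_{p/2}),\qquad x\downarrow0.$$
Then $\theta_0\sim n_2x^2/10$, $\theta_1=0$, $\theta_2^2\sim n_1n_2x^2/50$, and $\theta_k=o(|\theta_2|)$ for $k\ge3$. The three approaches compare as follows.

- The Frobenius test has trivial power if $x\ll n_2^{-1/2}$.
- Every separate test has trivial power if $x\ll n_2^{-1}$.
- Algorithm 2.1 is consistent if and only if $x\gg(n_1n_2)^{-1/2}$.

## 5 Discussions

For Gaussian data under Assumption 3.1, the invariant two sample problem reduces to a Gaussian shift in $K+1$ dimensions. Its parameters are one quadratic and $K$ linear functionals of $\Sigma_1-\Sigma_2$.

The results have four restrictions.

- The means are assumed known.
- The upper bound on power concerns Gaussian alternatives. A particular non-Gaussian model may carry more information.
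- Condition 2 of Assumption 3.1 excludes proportional dimensions and strong factors. We make no claim there.
- A test that exploits a known basis, such as that of [6], can exceed (1.5) at particular orientations. By Theorem 3.3(i), it cannot do so on average over orientations.

## A Technical proof

Rescale so that $\max_g\|\Sigma_g\|=1$, and put $\bar\tau=\max_g\operatorname{tr}\Sigma_g^2$ and $\epsilon=(N/\bar\tau)^{1/2}$. Then $\|\Delta\|\le1$, $\bar\tau\ge\kappa N^{1+\delta}$ and $\epsilon\to0$. We use repeatedly that
$$\sum_ic_i=0,\qquad \sum_ic_i^2=m,\qquad \sum_i|c_i|=2m,\qquad |c_i|\le1.$$

For $t\in[0,1]$, let
$$S_i=S_i(t)=\Sigma+tc_i\Delta,\qquad \mathbf z_i=S_i^{1/2}\mathbf w_i,$$
and denote the expectation by $\mathbb E_t$. The value $t=1$ gives the data, and $t=0$ gives a null. Each $S_i$ is a convex combination of $\Sigma_1$ and $\Sigma_2$, so $\|S_i\|\le1$ and $\|S_i\|_F^2\le\bar\tau$.

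We call the case $\theta_0=O(1)$ *local*. In that case
$$\|\Delta\|_F^2=O(\tau/m),\qquad \operatorname{tr}S_iS_j=(1+o(1))\tau,\qquad \bar\tau=(1+o(1))\tau. \tag{A.1}$$
All estimates are uniform in $t$. Constants may depend on $\delta$, $\kappa$, fixed orders and exponents, and bounds assumed on $\theta$. They do not depend on $p$, $n_1$ or $n_2$.

### A.1 Preliminary results

An array $a=(a_{\mathbf i})_{\mathbf i\in[N]^k}$ is *proper* if it vanishes on tuples with a repeated index. For such an array, define
$$U(a)=\sum_{\mathbf i}a_{\mathbf i}G_{i_1i_2}\cdots G_{i_ki_1}=\sum_{\mathbf i}a_{\mathbf i}\operatorname{tr}\prod_{l=1}^k\mathbf z_{i_l}\mathbf z_{i_l}^\top,\qquad V(a)=\frac{U(a)-\mathbb E_tU(a)}{\tau^{k/2}}.$$
Write $\mathbf z_i\mathbf z_i^\top=S_i+W_i$, where $W_i=S_i^{1/2}\eta_iS_i^{1/2}$ and $\eta_i=\mathbf w_i\mathbf w_i^\top-I$. Expanding the product gives $U(a)=\sum_{J\subset[k]}U_J(a)$. The term $U_J$ has a factor $W$ at the positions in $J$ and a factor $S$ elsewhere. In particular, $U_\emptyset(a)=\mathbb E_tU(a)$.

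**Lemma A.1.** *For $J\ne\emptyset$, $\|U_J(a)\|_{L^4}\le C\epsilon^{k-|J|}\bar\tau^{k/2}|a|$.*

*Proof.* The moment inequality for quadratic forms [2, Lemma B.26] gives $\|\langle A,\eta_i\rangle\|_{L^4}\le C\|A\|_F$ for every matrix $A$. We claim that, for deterministic tensors $f_{\mathbf j}$,
$$\Big\|\sum_{j_1,\dots,j_r\text{ distinct}}\langle f_{\mathbf j},\eta_{j_1}\otimes\dots\otimes\eta_{j_r}\rangle\Big\|_{L^4}^2\le C_r\sum_{\mathbf j}|f_{\mathbf j}|^2. \tag{A.2}$$
It suffices to treat $j_1<\dots<j_r$. The sum is then a martingale $\sum_j\langle A_j,\eta_j\rangle$, and the entries of $A_j$ are sums of the same type of order $r-1$. Burkholder's and Minkowski's inequalities bound its squared norm by $C\sum_{j,s,s'}\|(A_j)_{ss'}\|_{L^4}^2$. Induction on $r$ proves (A.2).

Now let $r=|J|$. The summand of $U_J$ indexed by $\mathbf i$ is $a_{\mathbf i}\operatorname{tr}(\eta_{j_1}A_1\cdots\eta_{j_r}A_r)$, where $\mathbf j=\mathbf i|_J$. Each $A_l$ has the form $S^{1/2}S\cdots SS^{1/2}$, with varying subscripts. Hölder's inequality for Schatten norms gives
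$$\|A_l\|\le1,\qquad \|A_l\|_F^2\le\bar\tau. \tag{A.3}$$
Up to an ordering of its indices, the coefficient tensor is $A_1\otimes\dots\otimes A_r$. Its squared norm is thus at most $\bar\tau^r$. Summing over the other $k-r$ indices and using Cauchy–Schwarz gives $\sum_{\mathbf j}|f_{\mathbf j}|^2\le N^{k-r}\bar\tau^r|a|^2$. Now apply (A.2). ∎

**Lemma A.2.** *In the local case, consider finitely many proper arrays of fixed orders and bounded norms. Suppose that each is invariant under cyclic shifts and reversal, and satisfies $\max_j\sum_{\mathbf i\ni j}a_{\mathbf i}^2\to0$. Then the variables $V(a)$ are jointly asymptotically normal with mean zero. Up to $o(1)$, the covariance of $V(a)$ and $V(a')$ is*

- *$0$ if the orders differ;*
- *$2k\langle a,a'\rangle$ if both orders equal $k\ge2$;*
- *$\tau^{-1}\sum_ia_ia_i'\operatorname{Var}G_{ii}$ if both orders equal $1$.*

*Proof.* By Lemma A.1 we may replace $V(a)$ by $\tau^{-k/2}U_{[k]}(a)$. Terms of different orders are then uncorrelated, and the covariance formula for $k=1$ is immediate. Let $h_{\mathbf i}$ be the coefficient tensor of $\operatorname{tr}(\eta_{i_1}A_1\cdots\eta_{i_k}A_k)$, where $A_l=S_{i_l}^{1/2}S_{i_{l+1}}^{1/2}$. We picture $A_l$ as an edge of a cycle.

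*Covariance for $k\ge2$.* We have
$$\mathbb E(\eta_i)_{ss'}(\eta_i)_{uu'}=\mathbf 1_{s=u,s'=u'}+\mathbf 1_{s=u',s'=u}+(\mathbb Ew_{is}^4-3)\mathbf 1_{s=s'=u=u'}.$$
Two cycles are correlated only if they have the same vertex set. Restricting $h_{\mathbf i}$ to diagonal entries at position $l$ leaves a squared norm of at most
$$\bar\tau^{k-2}\sum_s(A_{l-1}^\top A_{l-1})_{ss}(A_lA_l^\top)_{ss}\le\bar\tau^{k-1}.$$
Hence all terms involving a fourth cumulant are $O(\tau^{k-1/2})$.

Each remaining term glues the $2k$ edges into closed loops, which alternate between the two cycles. By (A.3), each loop contributes a trace of modulus at most $\bar\tau$. The term is therefore $O(\tau^{k-1})$ unless there are $k$ loops of length two. In that case it equals $\prod_l\operatorname{tr}S_{i_l}S_{i_{l+1}}=(1+o(1))\tau^k$.

For given $\mathbf i$, there are $2k$ choices of the second tuple and the gluing with this property. They correspond to the $k$ cyclic shifts, with or without reversal. This gives the stated covariance.

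*Normality.* We use the Lindeberg method for multilinear forms, as in [18]. Replace the $\eta_j$ one at a time by Gaussian matrices with the same covariance. Inequality (A.2) holds for every intermediate family. Take a linear combination of our variables and a test function with bounded third derivative. By Taylor's formula, step $j$ costs at most $C(\sum_a\sum_{\mathbf i\ni j}a_{\mathbf i}^2)^{3/2}$. The total cost tends to zero.

After the replacement, the variables are multiple Wiener integrals. Such a vector, with convergent covariance matrix, has a Gaussian limit if all contractions $f\otimes_rf$, $1\le r<k$, of its symmetric kernels tend to zero [19, Theorems 5.2.7 and 6.2.3].

Split the $k$ positions into two nonempty groups, and regard $h_{\mathbf i}$ as a matrix from one group to the other. At least two edges are cut, so (A.3) bounds its operator norm by $\bar\tau^{(k-2)/2}$. The block matrix with blocks $\tau^{-k/2}a_{\mathbf i}h_{\mathbf i}$ then has operator norm $O(|a|/\tau)$. This bound survives symmetrization and multiplication by the square roots of the bounded covariance operators of the $\eta_j$. The norm of a contraction is at most this operator norm times $|f|=O(1)$, so it tends to zero. ∎

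For a permutation $\pi$ of $[N]$, a superscript $\pi$ will mean that the sample labels are permuted by $\pi$. Put $\rho(\pi,\pi')=m^{-1}\sum_ic_i^\pi c_i^{\pi'}$ and $\rho(\pi)=\rho(\pi,\mathrm{id})$.

**Lemma A.3.** *The following hold uniformly over permutations.*

*(a) $\mathbb E_tU_0^\pi=t^2\|\Delta\|_F^2(\rho(\pi)^2+o(1))$ and $\operatorname{Var}U_0^\pi\le C\bar\tau^2/m^2$.*

*(b) In the local case, $\mathbb E_t\xi_k^\pi=t\rho(\pi)\theta_k(1+O(N^{-1}))+o(1)$ for $k\ge1$.*

*(c) In the local case, any finite family of the centered variables $\xi_k^\pi$ is asymptotically normal. Up to $o(1)$, the covariance of $\xi_k^\pi$ and $\xi_l^{\pi'}$ is $0$ if $k\ne l$, is $\rho(\pi,\pi')^2$ if $k=l=0$, and is $\rho(\pi,\pi')$ if $k=l\ge2$. For Gaussian data the last formula also holds when $k=l=1$.*

*Proof.* We have $\xi_0=\tau^{-1}U(a^{(0)})$ and $\xi_k=\tau^{-k/2}U(a^{(k)})$ for the proper arrays
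$$a^{(0)}_{ij}=\frac m2b_{ij},\qquad a^{(k)}_{\mathbf i}=\frac{c_{i_1}+\dots+c_{i_k}}{k(2mN^{k-1})^{1/2}}.$$
The row sums of $b$ vanish, and $|a^{(0)}-cc^\top/(2m)|\to0$. Therefore $\mathbb E_tU_0^\pi=t^2\|\Delta\|_F^2\sum_{i,j}b^\pi_{ij}c_ic_j$, and (a) follows using Lemma A.1.

The vanishing row sums also make $a^{(0)}$ orthogonal to every permuted version of $a^{(2)}$. Before they are removed, the tuples with a repeated index carry squared mass $O(1/N)$ in $a^{(k)}$. Part (c) now follows from Lemma A.2 and $\sum_ic_i=0$.

For (b), expand
$$\mathbb E_tU_k^\pi=\sum_{\mathbf i\text{ distinct}}c^\pi_{i_1}\operatorname{tr}\prod_l(\Sigma+tc_{i_l}\Delta)$$
in powers of $\Delta$. The constant term vanishes. Since $\sum_{i\ne j}c_i^\pi c_j=-m\rho(\pi)$, the linear term is
$$t\rho(\pi)\,mN^{k-1}(1+O(N^{-1}))\operatorname{tr}\Delta\Sigma^{k-1}.$$
A word with at least two factors $\Delta$ has trace of modulus at most $\|\Delta\|_F^2=O(\tau/m)$. For $k\ge3$ its coefficient is $O(m^2N^{k-2})$, so it contributes $O(\epsilon^{k-2})$ to $\mathbb E_t\xi_k^\pi$. For $k=2$ its coefficient is $-t^2\sum_ic_i^\pi c_i^2=O(m)$, so it contributes $O((mN)^{-1/2})$. ∎

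### A.2 Proof of Theorem 3.1

In the local case, Lemma A.1 and (A.1) give $\hat\tau/\tau\to1$ in probability. For an observation in sample $g$,
$$v_g:=\operatorname{Var}G_{ii}=\sum_s(\mathbb Ew_s^4-1)(\Sigma_g)_{ss}^2+2\sum_{s\ne s'}(\Sigma_g)_{ss'}^2\asymp\tau.$$
The fourth central moment of $G_{ii}$ is $O(\tau^2)$, so $s_g^2/v_g\to1$ in probability. Also $\operatorname{Var}U_1=m^2(v_1/n_1+v_2/n_2)$, and $v_g\sim2\tau$ for Gaussian data. Part (i) now follows from Lemma A.3 with $t=1$ and $\pi=\mathrm{id}$.

For (ii), pass to subsequences. If $\theta_0$ is bounded, Lemma 3.1 gives some $k\le K$ with $|\theta_k|\to\infty$. Lemma A.3 then gives $|\hat\xi_k|\to\infty$ in probability.

If $\theta_0\to\infty$, then
$$\frac{\bar\tau}{m}\le\frac{2\tau+2\|\Delta\|_F^2}{m}=o(\|\Delta\|_F^2). \tag{A.4}$$
By Lemma A.3(a), $U_0/\|\Delta\|_F^2\to1$ in probability. Since $\mathbb E\hat\tau\le N\tau/(N-1)$, we have $\hat\tau=O_{\mathbb P}(\tau)$. Hence $\hat\xi_0\to\infty$. ∎

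### A.3 Proof of Theorem 3.2

Throughout this section the data are Gaussian and we are in the local case.

#### A.3.1 Integration by parts on the Gram matrix

Stack the observations as $\mathbf z=\mathbf S^{1/2}\mathbf w\in H=\mathbb R^{Np}$, where $\mathbf S=\bigoplus_iS_i$. Let $\mathbb S$ be the space of symmetric $N\times N$ matrices with the Frobenius inner product. For $T\in\mathbb S$ write $\mathbf T=T\otimes I_p$, so that $\langle T,G\rangle=\mathbf z^\top\mathbf T\mathbf z$. Let $D$ be the gradient in $\mathbf w$. Its adjoint for the Gaussian measure is $D^*v=\langle\mathbf w,v\rangle-\operatorname{div}v$.

Suppose $F(\mathbf w)$ is an operator between Euclidean spaces $\mathcal E$ and $\mathcal E'$. We regard $D^lF$ as an operator $\mathcal E\to H^{\otimes l}\otimes\mathcal E'$ and put
$$\|F\|_{j,q}=\sum_{l=0}^j\big(\mathbb E\|D^lF\|^q\big)^{1/q}.$$
For $\mathcal E=\mathbb R$ this is the usual Gaussian Sobolev norm. Tensoring $F$ with an identity leaves it unchanged. We use two inequalities, valid for $1<q<\infty$ with constants independent of all dimensions:
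$$\|FF'\|_{j,q}\le C\|F\|_{j,2q}\|F'\|_{j,2q},\qquad \|D^*v\|_{j,q}\le C\|v\|_{j+1,q}. \tag{A.5}$$
The first follows from the Leibniz rule and Hölder's inequality. The second, for $v$ with values in $H\otimes\mathcal E$, is Meyer's inequality [20, Proposition 1.5.7].

Define $B:\mathbb S\to H$ and $\Gamma:\mathbb S\to\mathbb S$ by
$$BT=\tau^{-1/2}\mathbf S^{1/2}\mathbf T\mathbf z,\qquad \Gamma=B^*B.$$

**Lemma A.4.** *For fixed $j$ and $q$, $\|B\|_{j,q}=O(1)$ and $\|\Gamma^{-1}-I\|_{j,q}\to0$.*

*Proof.* Let $T_i$ be the $i$th row of $T$, and let $M_i=\tau^{-1}Z^\top S_iZ$. Then $\langle T,\Gamma T\rangle=\sum_iT_i^\top M_iT_i$. Thus $\Gamma$ is the compression of $\bigoplus_iM_i$ to the subspace $\mathbb S$. There are at most two distinct matrices $M_i$, so it suffices to bound one of them, say $M=\tau^{-1}Z^\top SZ$.

*Concentration.* For a unit vector $v$, $\tau v^\top Mv$ has the law of $\sum_s\sigma_s\zeta_s^2$. Here the $\zeta_s$ are independent standard normals, $0\le\sigma_s\le1$, and $\sum_s\sigma_s=(1+o(1))\tau$ by (A.1). Bernstein's inequality and a $1/4$-net of the sphere [22] give
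$$\mathbb P(\|M-\mathbb EM\|>2x)\le2\cdot9^N\exp(-c\tau\min(x,x^2)). \tag{A.6}$$
The matrix $\mathbb EM$ is diagonal with entries $1+o(1)$, and $N=o(\tau)$. Hence $\|M-I\|\to0$ in every $L^q$.

*Negative moments.* Using $1+2u\sigma_s\ge(1+2u)^{\sigma_s}$ with $u=1/(4x)$, Chernoff's bound gives
$$\mathbb P(v^\top Mv\le x)\le e^{ux\tau}(1+2u)^{-\tau/4}\le(2ex)^{\tau/4}.$$
If $\lambda_{\min}(M)\le x$ and $\|M\|\le1/x$, then any $x$-net of the sphere contains a point with $v^\top Mv\le4x$. Therefore
$$\mathbb P(\lambda_{\min}(M)\le x)\le\mathbb P(\|M\|>1/x)+(3/x)^N(8ex)^{\tau/4}\le2x^{\tau/8}$$
for all $x$ below a small constant and all large $N$. So $\|\Gamma^{-1}\|$ is eventually bounded in every $L^q$.

*Derivatives.* For a unit vector $v$, we have $(Mv)_j=\tau^{-1}\mathbf z_j^\top SZv$. Since $\|\mathbf S\|\le1$ and $S^2\preceq S$,
$$\sum_j|D(Mv)_j|^2\le\frac2{\tau^2}\Big(N|SZv|^2+\sum_j|S\mathbf z_j|^2\Big)\le\frac{4N}\tau\|M\|,\qquad \sum_j|D^2(Mv)_j|^2\le\frac{4N\bar\tau}{\tau^2}.$$
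Higher derivatives vanish. Thus $\|\Gamma-I\|_{j,q}\to0$.

Iterating $D\Gamma^{-1}=-(I\otimes\Gamma^{-1})(D\Gamma)\Gamma^{-1}$ bounds each derivative of $\Gamma^{-1}$ by a polynomial in $\|\Gamma^{-1}\|$, $\|D\Gamma\|$ and $\|D^2\Gamma\|$. The same bounds hold for $(\Gamma+xI)^{-1}$, and letting $x\downarrow0$ justifies the differentiation in the Sobolev sense. So $\|\Gamma^{-1}\|_{j,q}=O(1)$. The second claim follows from $\Gamma^{-1}-I=\Gamma^{-1}(I-\Gamma)$ and (A.5).

Finally, $\|B\|^2=\|\Gamma\|$ and $D^2B=0$, while $|D(BT)|^2=\tau^{-1}\sum_{i,j}T_{ij}^2\operatorname{tr}S_iS_j\le2|T|^2$. ∎

For $u$ with values in $\mathbb S\otimes\mathcal E$, define
$$\mathcal Ru=D^*(B\Gamma^{-1}u),\qquad \mathcal R_0u=D^*(Bu),$$
where the operators act on the first factor. For a Schwartz function $\varphi$ on $\mathbb S$, the chain rule gives $D[\varphi(G)]=2\sqrt\tau\,B\nabla\varphi(G)$. Hence $2\sqrt\tau\,\nabla\varphi(G)=\Gamma^{-1}B^*D[\varphi(G)]$. Integrating by parts $k$ times, we obtain for $u$ with values in $\mathbb S^{\otimes k}$
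$$(2\sqrt\tau)^k\,\mathbb E_t\langle u,\nabla^k\varphi(G)\rangle=\mathbb E_t[\varphi(G)\,\mathcal R^ku]. \tag{A.7}$$
Lemma A.4, (A.5) and a telescoping sum give
$$\|\mathcal R^ku\|_{L^2}\le C\|u\|_{k,2^{k+1}},\qquad \|\mathcal R^ku-\mathcal R_0^ku\|_{L^2}\le o(1)\,\|u\|_{k,2^{k+1}}. \tag{A.8}$$

Let $e_{ij}=\frac12(e_ie_j^\top+e_je_i^\top)$, so that $\langle e_{ij},T\rangle=T_{ij}$. For any array $a$, put
$$\mathsf t(a)=\sum_{\mathbf i}a_{\mathbf i}\,e_{i_1i_2}\otimes e_{i_2i_3}\otimes\dots\otimes e_{i_ki_1}.$$
The tensors $e_{i_1}e_{i_2}^\top\otimes\dots\otimes e_{i_k}e_{i_1}^\top$ are orthonormal, and symmetrizing each factor is an orthogonal projection. Hence $|\mathsf t(a)|\le|a|$.

**Lemma A.5.** *For a proper array $a$, $\|\mathcal R^k\mathsf t(a)-V(a)\|_{L^2}\le o(1)|a|$.*

*Proof.* By (A.8) we may replace $\mathcal R$ by $\mathcal R_0$. For a scalar polynomial $F(\mathbf z)$, the definition of $D^*$ gives
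$$\sqrt\tau\,\mathcal R_0(Fe_{ij})=F\,(G_{ij}-\mathbb E_tG_{ij})-\tfrac12\big(\mathbf z_j^\top S_i\nabla_{\mathbf z_i}F+\mathbf z_i^\top S_j\nabla_{\mathbf z_j}F\big).$$
This settles $k=1$. For $k\ge2$, take $\mathbf i=(1,\dots,k)$ and apply the identity to the edges in order, leaving aside the factors $\sqrt\tau$. By induction, the first $k-1$ edges produce $\mathbf z_1^\top Q\mathbf z_k$, where
$$Q=\prod_{l=2}^{k-1}\big(\mathbf z_l\mathbf z_l^\top-\tfrac12S_l\big)=\prod_{l=2}^{k-1}\big(W_l+\tfrac12S_l\big).$$
The closing edge then produces
$$\mathbf z_1^\top Q\mathbf z_k\,\mathbf z_k^\top\mathbf z_1-\tfrac12\mathbf z_1^\top QS_k\mathbf z_1-\tfrac12\mathbf z_k^\top S_1Q\mathbf z_k=\operatorname{tr}\Big[Q\big(W_kW_1+\tfrac12W_kS_1+\tfrac12S_kW_1\big)\Big].$$
Therefore $\mathcal R_0^k\mathsf t(a)=\tau^{-k/2}\sum_{J\ne\emptyset}\lambda_JU_J(a)$, with $0\le\lambda_J\le1$ and $\lambda_{[k]}=1$. The variable $V(a)$ is the same sum with all $\lambda_J=1$. By Lemma A.1, the two differ by $O(\epsilon|a|)$ in $L^2$. ∎

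#### A.3.2 The score along the path

Let $L=3K$, and define
$$d^{(k)}_{\mathbf i}=\tfrac12\tau^{-k/2}c_{i_1}\operatorname{tr}(\Delta S_{i_2}\cdots S_{i_k}),\qquad \mathbf i\in[N]^k.$$

**Lemma A.6.** *Uniformly over Schwartz functions $\varphi$,*
$$\Big|\frac{d}{dt}\mathbb E_t\varphi(G)-\sum_{k=1}^L\mathbb E_t\big[\varphi(G)\,\mathcal R^k\mathsf t(d^{(k)})\big]\Big|\le o(1)\|\varphi\|_\infty.$$

*Proof.* Let $T$ be symmetric and purely imaginary, and let $X=2\mathbf S\mathbf T$ and $\dot{\mathbf S}=\bigoplus_ic_i\Delta$. The function $\chi=\mathbb E_te^{\operatorname{tr}TG}=\det(I-X)^{-1/2}$ satisfies
$$\partial_t\chi=\chi\operatorname{tr}\big[\dot{\mathbf S}\mathbf T(I-X)^{-1}\big],\qquad \mathbb E_t\big[\mathbf z\mathbf z^\top e^{\operatorname{tr}TG}\big]=\chi\,(I-X)^{-1}\mathbf S.$$
Inserting $(I-X)^{-1}=\sum_{j<L}X^j+X^{L-1}(I-X)^{-1}X$ gives the exact identity
$$\partial_t\chi=\sum_{k=1}^L2^{k-1}\operatorname{tr}\big[\dot{\mathbf S}\mathbf T(\mathbf S\mathbf T)^{k-1}\big]\chi+2^L\,\mathbb E_t\big[\mathbf z^\top\mathbf T\dot{\mathbf S}\mathbf T(\mathbf S\mathbf T)^{L-1}\mathbf z\;e^{\operatorname{tr}TG}\big].$$
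Under Fourier inversion, $T_{ij}$ becomes the derivative in the direction $e_{ij}$. Therefore
$$\frac d{dt}\mathbb E_t\varphi(G)=\sum_{k=1}^L(2\sqrt\tau)^k\,\mathbb E_t\langle\mathsf t(d^{(k)}),\nabla^k\varphi(G)\rangle+(2\sqrt\tau)^{L+1}\,\mathbb E_t\langle u,\nabla^{L+1}\varphi(G)\rangle,$$
where
$$u=\tfrac12\tau^{-(L+1)/2}\sum_{i_0,\dots,i_{L+1}}c_{i_1}\big(\mathbf z_{i_0}^\top\Delta S_{i_2}\cdots S_{i_L}\mathbf z_{i_{L+1}}\big)\,e_{i_0i_1}\otimes\dots\otimes e_{i_Li_{L+1}}.$$

Each quadratic form in this sum has mean $O(\tau)$ and a Hessian of Frobenius norm $O(\sqrt\tau)$. Its Sobolev norms are thus $O(\tau)$. Orthonormality, as used for $\mathsf t$, and Minkowski's inequality give for $q\ge2$
$$\|u\|_{j,q}\le C\tau^{1-(L+1)/2}N^{(L+2)/2}\le C\tau^{3/2}(N/\tau)^{(L+1)/2}.$$
This tends to zero, because $N/\tau\le C\tau^{-\delta/(1+\delta)}$ and $L>3(1+\delta)/\delta$. Now apply (A.7) and (A.8) to every term. ∎

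**Remark A.1.** Lemmas A.4 and A.6 do not use $\sum_ic_i=0$. They use only the following facts:

- $\dot S_i=c_i\Delta$, with $|c_i|,\|\Delta\|,\|S_i\|\le1$;
- there are at most two distinct $S_i$, and $\operatorname{tr}S_iS_j\sim\tau\to\infty$;
- the number of observations is $O(\tau^{1/(1+\delta)})$.

#### A.3.3 Completion of the proof

Assume now that $\mathcal I=O(1)$. Replacing the factors $S_{i_l}$ by $\Sigma$ one at a time gives
$$d^{(k)}_{\mathbf i}=\frac{\theta_kc_{i_1}}{(2mN^{k-1})^{1/2}}+r^{(k)}_{\mathbf i},\qquad |r^{(k)}_{\mathbf i}|\le\tfrac12\tau^{-k/2}\|\Delta\|_F^2\,|c_{i_1}|\sum_{l\ge2}|c_{i_l}|.$$
We treat the remainders according to their order.

- For $k=1$, the remainder is zero.
- For $k=2$, it equals $t\theta_0cc^\top/m$, which is within $o(1)$ of $2t\theta_0a^{(0)}$ in norm.
- For $k\ge3$, $|r^{(k)}|\le C\tau^{-k/2}\|\Delta\|_F^2\,mN^{(k-2)/2}\le C\theta_0\epsilon^{k-2}\to0$.

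The leading array has norm $|\theta_k|/\sqrt2$, which tends to zero for $k>K$ by Lemma 3.1. Its restriction to tuples with a repeated index has norm $O(N^{-1/2})$. Hence (A.8) and Lemma A.5 give, in $L^2$,
$$\sum_{k=1}^L\mathcal R^k\mathsf t(d^{(k)})=2t\theta_0(\xi_0-\mathbb E_t\xi_0)+\sum_{k=1}^K\theta_k(\xi_k-\mathbb E_t\xi_k)+o(1).$$

Put
$$\theta(t)=(t^2\theta_0,t\theta_1,\dots,t\theta_K),\qquad q_t=\exp\big(\langle\theta(t),\xi\rangle-\tfrac12|\theta(t)|^2\big).$$
Lemma A.3 gives $\mathbb E_t\xi=\theta(t)+o(1)$. The sum above therefore equals $\partial_t\log q_t+o(1)$ in $L^2$, and Lemma A.6 becomes
$$\Big|\frac d{dt}\mathbb E_t\varphi(G)-\mathbb E_t[\varphi(G)\,\partial_t\log q_t]\Big|\le o(1)\|\varphi\|_\infty. \tag{A.9}$$

Fix $R$. Since $\xi$ is a polynomial in $G$, the set $\Omega_R=\{|\xi|<R\}$ is open in $\mathbb S$. On this set $|\log q_t|\le C_R$. Take $\psi\in C_c^\infty(\Omega_R)$ with $|\psi|\le1$, and apply (A.9) at time $t$ to $\varphi=\psi q_1/q_t$. The term involving $\partial_t\log q_t$ cancels against the derivative of $1/q_t$, so $\frac d{dt}\mathbb E_t[\psi q_1/q_t]=o(1)$. Integrating over $t$ gives $\mathbb E_1\psi-\mathbb E_0[\psi q_1]=o(1)$, uniformly in $\psi$.

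Such functions $\psi$ determine the total variation of a signed measure on an open set. Hence
$$|\mathbb P_1-q_1\mathbb P_0|(\Omega_R)\to0\qquad\text{for every fixed }R. \tag{A.10}$$
By Lemma A.3, $\xi\Rightarrow\mathcal N(0,I_{K+1})$ under $\mathbb P_0$, and $\xi-\theta\Rightarrow\mathcal N(0,I_{K+1})$ under $\mathbb P_1$. Since $q_1$ is bounded below on $\Omega_R$, letting $R\to\infty$ in (A.10) proves the theorem. ∎

### A.4 Proof of Theorem 3.3

By Lemma 3.1 and passage to subsequences, it suffices to treat three cases:

1. $\theta\to h\in\mathbb R^{K+1}$, so that $\mathcal I\to|h|^2$;
2. $\theta_0=O(1)$ and $|\theta_k|\to\infty$ for some $1\le k\le K$;
3. $\theta_0\to\infty$.

*Upper bound.* Only case 1 needs proof. The averaged test $\bar\varphi(Z)=\int\varphi(OZ)\,dO$ is a function of $G$. It satisfies $\mathbb E_0\bar\varphi\le\alpha+o(1)$, and $\mathbb E_1\bar\varphi$ is the average power of $\varphi$. For any $\lambda>0$, (A.10) gives
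$$\mathbb E_1\bar\varphi\le\lambda\,\mathbb E_0\bar\varphi+\mathbb E_0\big[(q_1-\lambda)_+\mathbf 1_{\Omega_R}\big]+\mathbb P_1(\Omega_R^c)+o(1).$$
Let $N\to\infty$ and then $R\to\infty$. With $\zeta\sim\mathcal N(0,1)$, we obtain
$$\limsup\mathbb E_1\bar\varphi\le\lambda\alpha+\mathbb E\big(e^{|h|\zeta-|h|^2/2}-\lambda\big)_+.$$
For $\lambda=e^{|h|z_{1-\alpha}-|h|^2/2}$, the right side equals $\Phi(|h|-z_{1-\alpha})$.

*Attainment.* If $h=0$ in case 1, take $\varphi\equiv\alpha$. Otherwise we use the permutation test that rejects for large values of a statistic $T$ chosen below. This test is invariant and has level $\alpha$ under exchangeability. Let $\pi,\pi'$ be independent uniform permutations. Then $\rho(\pi)$, $\rho(\pi')$ and $\rho(\pi,\pi')$ each have second moment $1/(N-1)$.

In case 1, take $T=\langle h,\xi\rangle/|h|$. Apply Lemma A.3 conditionally on the permutations. Under the alternative,
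$$(T,T^\pi,T^{\pi'})\Rightarrow\mathcal N\big((|h|,0,0),I_3\big).$$
By Hoeffding's criterion [15, Theorem 15.2.3], convergence of $(T^\pi,T^{\pi'})$ to independent standard normals implies that the permutation critical value tends to $z_{1-\alpha}$ in probability. The power therefore tends to $\Phi(|h|-z_{1-\alpha})$.

In case 2 take $T=\xi_k/\theta_k$, and in case 3 take $T=U_0/\|\Delta\|_F^2$. Lemma A.3, together with (A.4) in case 3, gives $T\to1$ and $T^\pi\to0$ in probability. The expected permutation $p$-value is $\mathbb P(T^\pi\ge T)$, which tends to zero. So the power tends to one. ∎

### A.5 Proof of Corollary 4.3

The first sample has the same law under both hypotheses. It is therefore enough to compare the laws of the Gram matrix of the second sample under $\Sigma_1$ and under $\Sigma_2$.

By Remark A.1, we may apply Lemma A.6 and (A.8) to $n_2$ observations with $S_i=S=\Sigma_1-t\Delta$ and $c_i=-1$. The total variation distance between the two laws is then at most $C\sum_{k\le L}\sup_t|d^{(k)}|+o(1)$. We have $m\ge n_2/2$ and
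$$|\operatorname{tr}\Delta S^{k-1}-\operatorname{tr}\Delta\Sigma^{k-1}|\le(k-1)\|\Delta\|_F^2.$$
Hence
$$|d^{(k)}|=\tfrac12(n_2/\tau)^{k/2}\,|\operatorname{tr}\Delta S^{k-1}|\le(n_2/N)^{(k-1)/2}|\theta_k|+C\theta_0.$$
This tends to zero by hypothesis for $k\le K$, and by Lemma 3.1 for $k>K$. ∎

## References

[1] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003. (General background on invariant tests.)

[2] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[3] D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

[4] M. Brennan, G. Bresler and B. Huang. Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. *Random Structures Algorithms* 64, 2024.

[5] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.

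[6] T. T. Cai, W. Liu and Y. Xia. Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* 108, 2013.

[7] T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2013.

[8] D. Chételat and M. T. Wells. The middle-scale asymptotics of Wishart matrices. *Ann. Statist.* 47, 2019.

[9] X. Ding, Y. Hu and Z. Wang. Two sample test for covariance matrices in ultra-high dimension. arXiv:2312.10796.

[10] P. R. Hansen, W. Ploberger and C. Tong. Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

[11] T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28, 2015.

[12] I. M. Johnstone and A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.* 48, 2020.

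[13] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.

[14] T. Lam, N. Dörnemann and H. Dette. A new two-sample test for covariance matrices in high dimensions: U-statistics meet leading eigenvalues. arXiv:2506.06550.

[15] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[16] J. Li and S. X. Chen. Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40, 2012.

[17] Y. Li, H. L. Nguyễn and D. P. Woodruff. On sketching matrix norms and the top singular vector. *Proc. SODA*, 2014.

[18] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.

[19] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[20] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

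[21] A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] P. Wang. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

[24] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
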